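# Beyond Expected Loss: Zero-Mean Noise Accelerates Looped Models Near an Attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic looped models add Gaussian noise to a weight-tied recurrence, and recent work designs its covariance to save test-time depth. Zero-mean noise cannot lower an expected convex loss in an affine recurrence. We show that it can nevertheless reduce the depth of a frozen model by a polynomial factor.

Consider an attractor whose negated residual Jacobian has numerical range in a sector of half-angle $\theta<\pi/2$, with condition parameter $\kappa$. Without noise, the worst-case depth is of order $\kappa$. We build a rank-one covariance from the current residual, $m$ Jacobian–vector products and a random scale. With high probability it converges in depth $\tilde O(\kappa^{\alpha})$, where $\alpha=\frac{\pi}{2(\pi-\theta)}+O(1/\log m)$. The guarantee is dimension-free and global for affine recurrences. For Lipschitz Jacobians it holds within a radius that is inverse polynomial in $\kappa$.

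A lower bound matches the exponent, up to the constant in the $1/\log m$ term, for all adaptive covariances on the same directions. For symmetric Jacobians, the optimal exponent is $1$ with no product, strictly below $1$ with one product, and $\frac12+\Theta(1/\log m)$ as $m$ grows.

## 1 Introduction

Looped models spend test-time computation by applying one block repeatedly to a latent state (Dehghani et al., 2019; Jolicoeur-Martineau, 2025). When the answer is read from an attractor, the cost of inference is the number of iterations needed to approach it. Several recent models inject Gaussian noise along the way (Huang et al., 2026; Baek et al., 2026; Sghaier et al., 2026).

Noise Designed Looped Models (NDLM; Anonymous, 2026) treat the covariance of this noise as a tool for reducing depth. NDLM derives a covariance from the Jacobian at the attractor, using a surrogate for how the task head adapts during training. Its criterion is a bound on the instantaneous descent of expected loss. That analysis does not determine how many iterations a covariance can save, and it assigns no benefit to the noise injected at inference. Two questions remain:

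- *Can zero-mean noise by itself bring a frozen model to its attractor in fewer iterations?*
- *What is the largest possible saving, and what must the covariance know to obtain it?*

We answer both in the local regime studied by NDLM. Exact accuracy and majority voting depend on typical trajectories, which can converge much faster than their mean. A small Gaussian kick proportional to the error lowers the expected logarithm of that error. The difficulty is that the error is unknown, and a kick large enough to help a slow mode amplifies the fast modes. For noise along the residual, this conflict rules out any polynomial gain. Jacobian–vector products tip the balance.

The paper makes three contributions.

- **Acceleration.** Under a sector condition, we give a label-free covariance that reduces depth from $\kappa$ to $\tilde O(\kappa^\alpha)$ with $\alpha<1$ (Theorem 1). It covers non-normal Jacobians, needs no knowledge of $\kappa$, and controls all depths simultaneously. It is global for affine models and local for nonlinear ones.
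- **Optimality.** For covariances supported on the residual and its first $m$ Jacobian images, the best exponent is $\frac{\pi}{2(\pi-\theta)}+\Theta(1/\log m)$ (Theorem 2 and Corollary 1). Adding isotropic noise or NDLM's ideal covariance does not improve it.
- **Exact accuracy.** For a diffusion-type solver of tree mazes with $N$ cells, noise reduces the worst-case depth from order $N^2$ to $\tilde O(N^{1+\eta})$ for any fixed $\eta>0$ (Corollary 3).

### 1.1 Related Work

**Stochastic looped models.** EqR (Huang et al., 2026) and PTRM (Sghaier et al., 2026) use Gaussian noise to explore basins. GRAM (Baek et al., 2026) learns a mean as well as a variance. Kolawole et al. (2026) observe that large unstructured zero-mean noise destroys the accuracy of looped reasoners. We take the covariance-design problem, and the idea of informing the covariance by the Jacobian, from NDLM. Our results concern frozen models, so they do not dispute gains obtained through noisy training.

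**Stabilization by noise.** It is classical that multiplicative noise can lower a Lyapunov exponent (Khasminskii, 2012; Arnold et al., 1983; Appleby et al., 2008). Ranade & Sahai (2017) characterize logarithmic and fractional-moment stabilization of scalar systems with random actuation gains. The scalar mechanism we use comes from this literature. Our problem is to make one Gaussian perturbation act on a whole spectrum through a polynomial of bounded degree.

**Acceleration without momentum.** Chebyshev step sizes attain depth $\sqrt\kappa$ on quadratics (Young, 1953), and potential theory describes polynomial methods on other spectral sets (Driscoll et al., 1998). The closest work uses arcsine-distributed inverse step sizes (Pronzato & Zhigljavsky, 2011; Kalousek, 2017). Altschuler & Parrilo (2024) extend their almost-sure acceleration to separable convex functions. We borrow their view of lower bounds as distributions over eigenvalues. Their mean step is larger than the stable constant step by a factor of order $\sqrt\kappa$, so the method changes the drift. Here the conditional mean of every update is the original update.

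## 2 Preliminaries

**Looped models.** Fix an input and let $F:\mathbb R^d\to\mathbb R^d$ be the continuously differentiable recurrent block. Write $R(z)=F(z)-z$ for the residual and $J(z)$ for its Jacobian. Let $z^\star$ be a fixed point, and put $A=-J(z^\star)$ and $\xi_k=z_k-z^\star$.

**Stochastic recurrence.** We study

$$z_{k+1}=F(z_k)+\Sigma_k^{1/2}\epsilon_k,\qquad \epsilon_k\sim\mathcal N(0,I_d), \tag{1}$$

where $\epsilon_k$ is drawn after $\Sigma_k$ is chosen. A covariance pointing along $\xi_k$ would presuppose the solution. We therefore count the Jacobian–vector products used to find its directions.

**Definition 1** (Order-$m$ design). *A design has order $m$ if $\Sigma_k=\Sigma_k^{\rm res}+\Sigma_k^{\rm jac}$, where both terms are positive semidefinite and*

- *the range of $\Sigma_k^{\rm res}$ lies in $\operatorname{span}\{J(z_k)^jR(z_k):0\le j\le m\}$;*
- *$\Sigma_k^{\rm jac}$ commutes with every orthogonal matrix that commutes with $J(z_k)$.*

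*Subject to this, both terms may depend on the past, the model, the label and private randomness.*

The second term allows isotropic noise of any adaptive amplitude. For affine models it also allows NDLM's ideal covariance, a multiple of $M^{-2}$ with $J^\top M+MJ=-I$. Our construction uses only the first term.

**Local geometry.** Let $W(A)=\{v^*Av:v\in\mathbb C^d,\ \|v\|=1\}$ be the numerical range. For $0\le\theta<\pi/2$, define

$$\mathcal S_\theta=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\},\qquad \rho=\rho_\theta=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1).$$

**Assumption 1** (Sectorial attractor). *For some $\kappa\ge2$ and $L\ge0$,*

$$W(A)\subset\{\lambda\in\mathcal S_\theta:\operatorname{Re}\lambda\ge1/\kappa,\ |\lambda|\le\cos\theta\},$$

*and $\|J(z)-J(z^\star)\|\le L\|z-z^\star\|$ whenever $L\|z-z^\star\|\le1$.*

NDLM assumes $J+J^\top\prec0$. Every such Jacobian satisfies the first condition for some $\theta$ and $\kappa$ once the residual is damped by a suitable constant. Symmetric Jacobians have $\theta=0$, and affine models have $L=0$. Without noise, an eigenvalue $1/\kappa$ forces order $\kappa\log(1/\varepsilon)$ iterations for relative error $\varepsilon$.

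## 3 Main Results

Section 3.1 explains why expected loss cannot detect acceleration by noise. Section 3.2 constructs an accelerating covariance, and Section 3.3 bounds what any order-$m$ design can achieve.

### 3.1 Expected loss and typical trajectories

**Proposition 1** (No gain in expectation). *Let $F$ be affine, let $\ell$ be a convex loss, and let $\bar z_k$ be the noise-free trajectory from $z_0$. If the noise in Eq. (1) is integrable, then $\mathbb E\,\ell(z_k)\ge\ell(\bar z_k)$ for all $k$.*

Indeed, $\mathbb Ez_k=\bar z_k$, and Jensen's inequality applies. Typical trajectories are governed instead by

$$G(w)=\mathbb E\log|1+gw|,\qquad g\sim\mathcal N(0,1),\quad w\in\mathbb C.$$

For small real $w$ we have $G(w)\approx-w^2/2$, while $G(w)$ grows like $\log|w|$ for large $w$.

### 3.2 Noise covariance as a spectral filter

**The design.** A *filter* is a real polynomial $q(\lambda)=\sum_{j=1}^{m+1}q_j\lambda^j$. Algorithm 1 applies it at a random scale.

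> **Algorithm 1** Inference with filtered noise
>
> **Input:** frozen block $F$, state $z_0$, filter $q$, exponent $\alpha$, scale $s_0$
>
> For $k=0,1,\dots$:
> 1. Draw $S_k\ge s_0$ independently, with $\mathbb P(S_k>s)=(s_0/s)^\alpha$.
> 2. Compute $u_k=\sum_{j=1}^{m+1}q_j(-S_k)^jJ(z_k)^{j-1}R(z_k)$.
> 3. Draw $g_k\sim\mathcal N(0,1)$ and set $z_{k+1}=F(z_k)+g_ku_k$.

This is an order-$m$ design with $\Sigma_k=u_ku_k^\top$. Each step costs one evaluation of $F$ and $m$ Jacobian–vector products. The noise is Gaussian given the state and the scale. Reading $S_k$ from one extra latent coordinate, refreshed by noise at each step, makes the covariance a fixed function of the state.

In an affine model, a step multiplies the mode with eigenvalue $\lambda$ by $1-\lambda+g_kq(S_k\lambda)$. For small $\lambda$ of argument $\phi$, averaging over the scale leads to a logarithmic drift proportional to $|\lambda|^\alpha I_\alpha(q,\phi)$, where

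$$I_\alpha(q,\phi)=\int_0^\infty G\big(q(re^{i\phi})\big)\,r^{-1-\alpha}\,dr. \tag{2}$$

Call $q$ *$(\alpha,\theta)$-admissible* if $I_\alpha(q,\phi)<0$ for all $|\phi|\le\theta$. When $\alpha<1$, this drift dominates the deterministic one on slow modes.

**Lemma 1** (Accelerating filters).

*(i) For each $\theta<\pi/2$ there are $t_\theta,C_\theta>0$ such that*

$$q(\lambda)=-t_\theta\sum_{j=1}^{m+1}\frac{(-\lambda)^j}{\Gamma(1+j/\rho)} \tag{3}$$

*is $(\alpha,\theta)$-admissible whenever $m\ge1$ and $\rho+C_\theta/\log(m+2)\le\alpha<1$.*

*(ii) There are absolute constants $t,\theta_1>0$ and $\alpha_1\in(0,1)$ such that $q(\lambda)=t\lambda(1-\lambda)$ is $(\alpha_1,\theta_1)$-admissible.*

**Theorem 1** (Acceleration by zero-mean noise). *Let $q$ be $(\alpha,\theta)$-admissible with $0<\alpha<1$. There are $s_0,p,c,C>0$, depending only on $(q,\alpha,\theta)$, with the following property. Let Assumption 1 hold, let $\delta\in(0,1)$, and put $H=(C\delta^{-1}\log\kappa)^{1/p}$. If*

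$$LH\|\xi_0\|\le c\,\kappa^{-1/p}, \tag{4}$$

*then with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\max\Big\{\|\xi_k\|,\sqrt{\operatorname{Tr}\Sigma_k}\Big\}\le H\,e^{-ck/\kappa^{\alpha}}\,\|\xi_0\|\qquad\text{for all }k\ge0. \tag{5}$$

The relative error therefore stays below $\varepsilon$ after $O\big(\kappa^\alpha\log\frac{\log\kappa}{\varepsilon\delta}\big)$ iterations, for small $\varepsilon$. Condition (4) is vacuous for affine models. For fixed $\delta$, the overshoot is only polylogarithmic in $\kappa$. On the event (5), the noise stays within the trace budget $H^2\|\xi_0\|^2$ and decays without an annealing schedule. Proofs are given in Appendices B and C.

### 3.3 Limits of covariance design

**Theorem 2** (Depth lower bound). *For each $\theta<\pi/2$ there is $c_\theta>0$ with the following property. Consider any one of these classes of designs, with the stated exponent $\beta$:*

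1. *order $m\ge0$, with $\beta=\rho+c_\theta/\log(m+2)$;*
2. *order $0$, with any $\beta\in(0,1)$;*
3. *designs with $\Sigma_k^{\rm res}=0$, with $\beta=1$.*

*There are $p,C>0$, depending only on $\theta$, the class and $\beta$, such that for every $\kappa\ge4/\cos\theta$ there exist an affine model satisfying Assumption 1 and a state $z_0\ne z^\star$ on which every design in the class obeys*

$$\mathbb P\Big(\min_{k\le K}\|\xi_k\|\le\varepsilon\|\xi_0\|\Big)\le\varepsilon^p\exp\big(CK/\kappa^\beta\big)\qquad\text{for all }K\ge0,\ \varepsilon>0. \tag{6}$$

The hard model has a normal Jacobian, and its dimension may depend on $\kappa$. The design may know this model completely. The obstruction is the sign symmetry of the noise. Pairing a perturbation with its negative produces a polynomial with zero derivative at the origin, and such a polynomial must waste some of its roots outside the spectral sector. The proof is given in Appendix D.

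To combine the theorems, let $\alpha^\star(m,\theta)$ be the infimum of the exponents $\alpha$ with the following property. On all affine models satisfying Assumption 1, and from all initial states, order-$m$ designs can reach relative error $\varepsilon\le1/2$ with probability at least $3/4$ in $O(\kappa^\alpha\log(\kappa/\varepsilon))$ iterations.

**Corollary 1** (Depth exponent). *We have $\alpha^\star(0,\theta)=1$ for every $\theta<\pi/2$, and $\alpha^\star(1,\theta)<1$ for $\theta\le\theta_1$. For all $m\geq 0$ and $\theta<\pi/2$,*

$$\frac{c_\theta}{\log(m+2)}\ \le\ \alpha^\star(m,\theta)-\frac{\pi}{2(\pi-\theta)}\ \le\ \frac{C_\theta}{\log(m+2)}.$$

*Proof.* The lower bounds follow from Eq. (6) as $\varepsilon\to0$. Lemma 1 and Theorem 1 give the upper bounds that are below $1$; we may take $C_\theta\ge1$. The rest follow from the noise-free recurrence, since $|1-\lambda|^2\le1-\cos\theta/\kappa$ on $W(A)$ and Eq. (10) applies. □

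## 4 Application to Voting and Mazes

**Breadth scaling.** NDLM decodes by majority vote over $B$ trajectories. Voting follows typical trajectories, so it inherits the acceleration.

**Corollary 2** (Stable predictions). *In the setting of Theorem 1 with $\delta=1/4$, suppose the decoded answer is constant on the closed ball of radius $\Delta$ around $z^\star$. With probability at least $1-e^{-B/8}$, the majority vote of $B$ independent runs returns that answer at every depth $k\ge c^{-1}\kappa^\alpha\log(H\|\xi_0\|/\Delta)$.*

*Proof.* By Hoeffding's inequality, more than half of the runs satisfy Eq. (5) with the stated probability. □

**Unique-path mazes.** Let the $N$ open cells of a grid maze form a tree, with distinct start $s$ and goal $t$. Give each cell a scalar state and clamp the goal to zero. Let $\mathcal L$ be the graph Laplacian with the goal's row and column removed. Consider the solver

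$$F(z)=z-\tfrac18(\mathcal Lz-e_s),\qquad z_0=0.$$

Its head marks an edge when the states at the two ends differ by more than $1/2$.

**Corollary 3** (Nearly linear depth). *Without noise, this solver needs more than $2(N-1)^2$ iterations on some tree maze. For every $\eta>0$, one instance of Algorithm 1 has the following guarantee on all tree mazes. With probability at least $1-\delta$, it marks exactly the solution path at every depth $k\ge C_\eta N^{1+\eta}\log(N/\delta)$.*

*Proof.* The fixed point is the potential of a unit current from $s$ to $t$. It differs by $1$ across path edges and by $0$ across all others. Hence the head is correct within distance $1/4$ of it, and $\|\xi_0\|\le N^{3/2}$.

We have $\|\mathcal L\|\le8$ and $\operatorname{Tr}\mathcal L^{-1}=\sum_v\operatorname{dist}(v,t)\le N^2$. Assumption 1 thus holds with $\theta=L=0$ and $\kappa=8N^2$. Assuming $\eta<1$, apply Theorem 1 with $\alpha=(1+\eta)/2$ and $m$ large enough for Lemma 1.

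For the noise-free bound, take a corridor from $s$ to $t$. Consider the walk from $s$ that moves to each neighbor with probability $1/8$. The state next to $t$ at depth $k$ is the probability that this walk has hit $t$ within $k$ steps. Its expected squared distance from $s$ grows by at most $1/4$ per step, so that probability is at most $k/(4(N-1)^2)$. □

## 5 Conclusion

Near a sectorial attractor, the noise covariance alone can change the exponent of test-time depth. For symmetric Jacobians, one Jacobian–vector product is necessary and sufficient for a polynomial gain within Definition 1, and more products bring the exponent arbitrarily close to that of momentum. Expected convex loss cannot see this effect in affine models, which suggests training noise generators on logarithmic or fractional moments.

The results are theoretical, and the constants are not optimized. The nonlinear guarantee is local, and it accelerates convergence whether or not the attractor encodes the correct answer. When the drift may be changed, polynomial acceleration remains faster than any fixed-order noise design.

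## A Gaussian Estimates

Throughout the appendices, $n=m+1$. The constants $c,C>0$ may change from line to line and never depend on $\kappa$ or $d$.

**Lemma 2.** *Let $X$ be a centered, possibly degenerate Gaussian vector in $\mathbb C\cong\mathbb R^2$. Put $v=\mathbb E|X|^2$, $\bar v=\min(v,1)$ and $U=\mathbb E\log|1+X|$. Then $U$ is continuous in the covariance of $X$, and the following hold with absolute constants $C,C_0$.*

*(a) $0\le\frac12\log(1+v)-U\le C\bar v$, and $|U+\frac12\operatorname{Re}\mathbb EX^2|\le Cv^{3/2}$.*

*(b) $\log\mathbb E|1+X|^p\le pU+C_0p^2\bar v$ for $|p|\le1/8$.*

*(c) For $|\lambda|\le1/2$, $0<p\le1/8$ and $0<\gamma<1$,*

$$\log\mathbb E|1-\lambda+X|^{-p}\le-p\big(U-4C_0p\,\bar v-C_\gamma|\lambda|^\gamma\big).$$

*Proof.* We first show that

$$\mathbb E|b+X|^{-\gamma}\le C_\gamma(1+v)^{-\gamma/2}\qquad(|b|\ge1/2,\ 0<\gamma<1). \tag{7}$$

The projection of $b+X$ on the direction of $b$ has the form $|b|+\sigma g$. Its density on $[-1/4,1/4]$ is bounded uniformly in $b$ and $\sigma$, which gives the bound $C_\gamma$. The projection on the leading principal axis of $X$ has variance at least $v/2$, which gives the bound $C_\gamma v^{-\gamma/2}$. Together these prove Eq. (7).

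Let $Z=\log|1+X|-\frac12\log(1+v)$. Then $\mathbb Ee^{2Z}=1$, so $\mathbb EZ\le0$. With Eq. (7) we also get $\mathbb Ee^{|Z|/2}\le C$. This gives uniform integrability, and hence continuity of $U$. For $v\ge1$ it also gives (a) and

$$\mathbb E[Z^2e^{|Z|/8}]\le C\bar v.$$

For $v\le1$, use $\log|1+X|=\operatorname{Re}(X-X^2/2)+O(|X|^3)$ on $\{|X|\le1/2\}$. The complement has probability $O(v^4)$, so by Cauchy–Schwarz it contributes $O(v^2)$ to each expectation. Thus (a) and the last display hold in this case too.

Part (b) follows from $e^{pZ}\le1+pZ+\frac12p^2Z^2e^{|Z|/8}$.

For (c), apply (b) with exponent $-p$ to $X/(1-\lambda)$, whose variance is at most $4v$. This gives the claim with $\mathbb E\log|1-\lambda+X|$ in place of $U-C_\gamma|\lambda|^\gamma$. Finally, $\log(1+x)\le x^\gamma/\gamma$ and Eq. (7) give

$$U-\mathbb E\log|1-\lambda+X|\le\gamma^{-1}|\lambda|^\gamma\,\mathbb E|1-\lambda+X|^{-\gamma}\le C_\gamma|\lambda|^\gamma.\qquad\square$$

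In particular, $G$ is continuous and $|G(w)|\le C\log(1+|w|^2)$. For every filter, Eq. (2) therefore converges absolutely and is continuous in $(\alpha,\phi)\in(0,2)\times\mathbb R$.

We also use the standard Mellin integral

$$\int_0^\infty\log|1-sr|\,r^{-1-\alpha}dr=\frac{\pi\operatorname{Re}(-s)^\alpha}{\alpha\sin\pi\alpha}\qquad(s\in\mathbb C,\ 0<\alpha<1), \tag{8}$$

with the principal branch. The real part is the same on both sides of the cut.

## B Proof of Lemma 1

**Part (i).** Constants here depend only on $\theta$. Let $E_a(z)=\sum_{j\ge0}z^j/\Gamma(1+aj)$ be the Mittag-Leffler function, and set $f(\lambda)=1-E_{1/\rho}(-\lambda)$.

For $0<a<2$, $E_a$ is bounded on $\{|\arg z|\ge a\pi/2\}$ (Podlubny, 1999, Theorems 1.5 and 1.6). Since $\pi/(2\rho)=\pi-\theta$, we obtain $|f(\lambda)|\le C\min(|\lambda|,1)$ on $\mathcal S_\theta$. For $\theta=0$ the same bound follows from $f(\lambda)=1-\cos\sqrt\lambda$.

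Rotating the contour gives, for $|\phi|\le\theta$ and $\alpha\in[\rho,1]$,

$$\int_0^\infty f(re^{i\phi})^2r^{-1-\alpha}dr=e^{i\alpha\phi}\int_0^\infty f(r)^2r^{-1-\alpha}dr.$$

Because $f$ is real on the real axis and $\cos(\alpha\phi)\ge\cos\theta$, the real part is at least some $c>0$. Lemma 2(a) then gives $I_\alpha(tf,\phi)\le-ct^2/2+Ct^3$. Fix $t=t_\theta\le1$ so that this is at most $-2\eta$ for some $\eta>0$.

Let $f_n$ be the degree-$n$ Taylor polynomial of $f$, so that Eq. (3) reads $q=tf_n$. Put $r_n=\frac12(n/e)^{1/\rho}$. By $\Gamma(1+x)\ge(x/e)^x$, the $j$th term of $f$ at $|\lambda|=r$ has modulus at most

$$\Big(\frac r{2r_n}\Big)^j\Big(\frac nj\Big)^{j/\rho}.$$

Hence $|f-f_n|\le2^{-n}r/r_n$ for $r\le r_n$. By dominated convergence, the part of $I_\alpha(q,\phi)$ over $(0,r_n)$ tends to $I_\alpha(tf,\phi)$, uniformly in $\alpha$ and $\phi$. It is therefore at most $-\eta$ for $n\ge n_0(\theta)$.

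For $r\ge r_n$, the inequality $(n/j)^j\le e^{n/e}$ gives $|f_n|\le e^n(r/r_n)^n$. Since $G(w)\le\frac12\log(1+|w|^2)$, the remaining part of the integral is at most

$$Cn\,r_n^{-\alpha}\le Cn^{1-\alpha/\rho}\le Ce^{-C_\theta/2}.$$

The last step uses the hypothesis on $\alpha$ and $\log n\ge\frac12\log(m+2)$. Choose $C_\theta$ so large that this bound is below $\eta$, and so that $\rho+C_\theta/\log(m+2)<1$ forces $n\ge n_0$.

**Part (ii).** For $T\ge0$, factor $1-T^2r^2(1-r)^2=\prod_{j=1}^4(1-s_jr)$. The $s_j$ are the roots of $s^2-Ts+T$ and $s^2+Ts-T$, and they sum to zero. Summing Eq. (8) over them and letting $\alpha\uparrow1$ gives

$$\Phi(T):=\int_0^\infty\log\big|1-T^2r^2(1-r)^2\big|\,\frac{dr}{r^2}=\sum_j\operatorname{Re}\big[s_j\log(-s_j)\big].$$

The right side is continuous in $T$. As $T\to\infty$, the roots are real and equal to

$$1+o(1),\qquad1+o(1),\qquad T-1+o(1),\qquad-T-1+o(1).$$

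Thus $\Phi(T)=-(2+o(1))\log T$, and $\Phi$ is bounded above.

By symmetry, $G(w)=\frac12\mathbb E\log|1-g^2w^2|$. For $q=t\lambda(1-\lambda)$ we get $I_1(q,0)=\frac12\mathbb E\,\Phi(t|g|)$; the interchange is valid because the positive part is integrable. By Fatou's lemma this tends to $-\infty$ as $t\to\infty$. Fix $t$ with $I_1(q,0)<0$. Continuity in $(\alpha,\phi)$ supplies $\alpha_1<1$ and $\theta_1>0$. □

## C Proof of Theorem 1

Constants here depend only on $(q,\alpha,\theta)$.

**Step 1: a fractional moment contracts.** By continuity, choose $\theta'\in(\theta,\pi/2)$ and $\eta>0$ such that $\cos\theta'\ge\frac56\cos\theta$ and $I_\alpha(q,\phi)\le-2\eta$ for $|\phi|\le\theta'$. Let

$$\Omega=\{\lambda\in\mathcal S_{\theta'}:|\lambda|\le\tfrac32\cos\theta'\},\qquad\mu(\lambda)=1-\lambda+gq(S\lambda).$$

On $\Omega$ we have $|1-\lambda|^2\le1-\frac12|\lambda|\cos\theta'$. We claim that for suitable $s_0,c_0>0$ and $0<p\le p_1:=\min(\frac18,\frac{\alpha}{2n})$,

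$$\mathbb E|\mu(\lambda)|^p\le1-c_0|\lambda|^\alpha\qquad(\lambda\in\Omega). \tag{9}$$

By Lemma 2(b), $\mathbb E|1+gw|^p\le1+h_p(w)$, where

$$h_p(w)=\exp\big(pG(w)+C_0p^2\min(|w|^2,1)\big)-1.$$

As $p\downarrow0$, $h_p/p\to G$ locally uniformly. Since $(e^{py}-1)/p$ increases with $p$, Lemma 2(a) gives $|h_p(w)|/p\le C\min(|w|^2,|w|^{p_1})$ for $p\le p_1$. Dominated convergence, with majorant $C\min(r^2,r^{\alpha/2})r^{-1-\alpha}$, shows that

$$\frac1p\int_{r_0}^\infty h_p\Big(\frac{q(re^{i\phi})}{1-\lambda}\Big)r^{-1-\alpha}dr\longrightarrow I_\alpha(q,\phi)\qquad\text{as }(p,r_0,\lambda)\to0,$$

uniformly in $\phi$. Fix $p$ and $\lambda_1\le1/2$ so that the left side is at most $-\eta$ whenever $r_0,|\lambda|\le\lambda_1$ and $|\phi|\le\theta'$.

Let $s_0\le1$ and $\lambda\in\Omega$. If $|\lambda|\le\lambda_1$, factor out $1-\lambda$ and substitute $r=S|\lambda|$ to obtain

$$\mathbb E|\mu(\lambda)|^p\le|1-\lambda|^p\big(1-\eta p\alpha(s_0|\lambda|)^\alpha\big).$$

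If $|\lambda|\ge\lambda_1$, subadditivity of $x\mapsto x^p$ and $pn<\alpha$ give

$$\mathbb E|\mu(\lambda)|^p\le\big(1-\tfrac12\lambda_1\cos\theta'\big)^{p/2}+Cs_0^p.$$

Choosing $s_0$ small proves Eq. (9).

**Step 2: from modes to matrices.** Crouzeix & Palencia (2017) prove that every square matrix $A$ and polynomial $P$ satisfy

$$\|P(A)\|\le(1+\sqrt2)\max_{W(A)}|P|. \tag{10}$$

Define the area integral

$$\mathcal V(P)=\int_{\Omega\cap\{|w|\ge1/(2\kappa)\}}|P(w)|^p\,\frac{d^2w}{|w|^2}.$$

For $\lambda\in W(A)$, the domain of integration contains the disc around $\lambda$ of radius $|\lambda|\min(\frac14,\sin(\theta'-\theta))$. Since $|P|^p$ is subharmonic, $|P(\lambda)|^p\le C\mathcal V(P)$. With $2\nu=c_0(2\kappa)^{-\alpha}$, Eqs. (9) and (10) yield

$$\|P(A)\|^p\le C_1\mathcal V(P),\qquad\mathbb E\,\mathcal V(\mu P)\le(1-2\nu)\mathcal V(P),\qquad\mathcal V(1)\le C\log\kappa. \tag{11}$$

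**Step 3: the nonlinear remainder.** Let $\mu_k$ be the multiplier at step $k$, and let $\mathcal F_k$ be the history before $(S_k,g_k)$ is drawn. Write $\xi_{k+1}=\mu_k(A)\xi_k+e_k$.

Suppose $L\|\xi_k\|\le1$. Assumption 1 gives $\|A\|\le2$, $\|J(z_k)+A\|\le L\|\xi_k\|$ and $\|R(z_k)+A\xi_k\|\le L\|\xi_k\|^2$. Telescoping the matrix powers in $u_k$ gives

$$\|e_k\|\le C(1+|g_k|)(1+S_k)^nL\|\xi_k\|^2.$$

As $pn<\alpha$, it follows that $\mathbb E[\|e_k\|^p\mid\mathcal F_k]\le C(L\|\xi_k\|)^p\|\xi_k\|^p$.

Put $P_{j,k}=\prod_{i=j}^{k-1}\mu_i$, so that $\xi_k=P_{0,k}(A)\xi_0+\sum_{j<k}P_{j+1,k}(A)e_j$. Define

$$Y_k=\mathcal V(P_{0,k})\|\xi_0\|^p+\sum_{j<k}\mathcal V(P_{j+1,k})\|e_j\|^p.$$

By Eq. (11), $\|\xi_k\|^p\le C_1Y_k$. When $L\|\xi_k\|\le1$, we also have

$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le\big(1-2\nu+C(L\|\xi_k\|)^p\log\kappa\big)Y_k.$$

Because $\alpha<1$, there is $c_1\in(0,1]$ such that the factor is at most $e^{-\nu}$ whenever $L\|\xi_k\|\le c_1\kappa^{-1/p}$. Let $\tau$ be the first time this last inequality fails. Then $e^{\nu(k\wedge\tau)}Y_{k\wedge\tau}$ is a nonnegative supermartingale.

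By Ville's maximal inequality, with probability at least $1-\delta/3$,

$$\|\xi_k\|\le b_k:=\big(3C_1\mathcal V(1)/\delta\big)^{1/p}e^{-\nu k/p}\|\xi_0\|\qquad\text{for all }k\le\tau.$$

For suitable $c$ and $C$, condition (4) implies $Lb_0\le c_1\kappa^{-1/p}$. On this event, therefore, $\tau=\infty$ and the bound holds for all $k$.

**Step 4: the noise budget.** Let $\sigma$ be the first $k$ with $\|u_k\|>2b_k$. Given $\sigma=k$ and everything drawn before $g_k$, the inequality $\|\xi_{k+1}\|\le b_{k+1}$ confines $g_k$ to an interval of length less than $1$. It thus fails with conditional probability at least $1/2$. Step 3 now gives $\mathbb P(\sigma<\infty)\le2\delta/3$.

With probability at least $1-\delta$, both $\|\xi_k\|$ and $\|u_k\|=\sqrt{\operatorname{Tr}\Sigma_k}$ are at most $2b_k$ for all $k$. This is Eq. (5). □

## D Proof of Theorem 2

Let $\mathcal X_n$ be the set of random polynomials $X(\lambda)=\sum_{j=1}^nX_j\lambda^j$ with real, centered, jointly Gaussian coefficients. For $X\in\mathcal X_n$, let $v(\lambda)$, $\bar v(\lambda)$ and $U(\lambda)$ be the quantities of Lemma 2 for $X(\lambda)$. Put $\Lambda=\frac12\log(1+v)$.

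A *$\beta$-barrier* is a probability measure $w$ on $\{\lambda\in\mathcal S_\theta:\operatorname{Re}\lambda\ge1\}$ such that, for some $c_1\in(0,1]$ and $C$,

$$w(|\lambda|>x)\le Cx^{-\beta}\quad(x>0),\qquad\int(U-c_1\bar v)\,dw\ge0\quad(X\in\mathcal X_n). \tag{12}$$

We construct barriers for the first two classes and then turn them into hard models.

### D.1 A barrier for order zero

Let $n=1$ and $0<\beta<1$, so that $X(\lambda)=\sigma g\lambda$. By Eq. (8), $\int_0^\infty\log|1-x^2|\,x^{-1-\beta}dx>0$. The integrand changes sign once, from negative to positive, so its integral over $(b,\infty)$ is positive for every $b\ge0$. Rescaling by $|g|$ and averaging gives $\int_b^\infty G(x)x^{-1-\beta}dx>0$.

The ratio of this integral to $\int_b^\infty\min(x^2,1)x^{-1-\beta}dx$ is continuous and positive on $[0,\infty)$, and it tends to infinity with $b$. It is therefore at least some $c_1>0$. Taking $b=\sigma$ shows that $\beta\lambda^{-1-\beta}d\lambda$ on $[1,\infty)$ is a $\beta$-barrier.

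### D.2 A barrier for order $m$

Constants here depend only on $\theta$, except for the final normalization.

**Roots outside the sector.** The map $\psi(\lambda)=(1-\lambda)^\rho$ sends $\mathbb C\setminus(1+\mathcal S_\theta)$ conformally onto the right half-plane, with $\psi(0)=1$. The Green function with pole at $0$ is $\mathfrak g=\log|(\psi+1)/(\psi-1)|$, which we extend by zero.

Let $\omega$ be the law of $1+|Y|^{1/\rho}e^{i\theta}$, where $Y$ is standard Cauchy. This is harmonic measure from $0$, folded onto the upper boundary ray. It satisfies $\omega(|\lambda|>x)\le Cx^{-\rho}$. For a real polynomial $P=\prod_j(1-s_j\lambda)$ with $s_j\ne0$, the Poisson–Jensen formula in the half-plane gives

$$\int\log|P|\,d\omega=\sum_j\mathfrak g(1/s_j).$$

There is no term at infinity, since $\log|P|$ grows only logarithmically.

Let $\theta_2=\theta/2+\pi/4$, $\mathcal K=\{\lambda\ne0:|\arg\lambda|\ge\theta_2\}$ and $h(x)=\log(1+x^\rho)$. On $\mathcal K$, the function $\mathfrak g$ is positive and continuous, and it behaves like $\log(1/|\lambda|)$ near zero. At infinity it behaves like $2\operatorname{Re}(1/\psi)$, where $|\arg\psi|\le\rho(\pi-\theta_2)<\pi/2$. Hence $\mathfrak g(1/s)\ge c\,h(|s|)$ for $s\in\mathcal K$.

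Now suppose $P'(0)=0$, so that $\sum_js_j=0$. Taking real parts gives

$$\cos\theta_2\sum_{s_j\notin\mathcal K}|s_j|\le\sum_{s_j\in\mathcal K}|s_j|.$$

The function $h$ is increasing and concave with $h(0)=0$, so it is subadditive. We conclude that

$$\int\log|P|\,d\omega\ge c\,h\Big(\sum_j|s_j|\Big). \tag{13}$$

**The cost of symmetry.** Let $X\in\mathcal X_n$ be nonzero, and choose $r_0$ with $\max_{|\lambda|=r_0}v(\lambda)=1$. At a maximizer $\lambda_0$, we have $|X(\lambda_0)|\ge1/2$ with probability at least $1/3$. On this event, $P=1-X^2$ satisfies

$$\tfrac14\le|P(\lambda_0)-1|\le\exp\Big(r_0\sum_j|s_j|\Big)-1.$$

Always $P'(0)=0$, and by symmetry $U=\frac12\mathbb E\log|P|$. With $r=\max(r_0,1)$, Eq. (13) therefore gives

$$D:=\int U\,d\omega\ge c\,h(1/r_0)\ge c\,r^{-\rho}\big(1+\log(r/r_0)\big). \tag{14}$$

The maximum principle, applied to the subharmonic functions $v(\lambda)/|\lambda|^2$ and $|\lambda|^{2n}v(1/\lambda)$, gives $v\le(|\lambda|/r_0)^2$ for $|\lambda|\le r_0$ and $v\le(|\lambda|/r_0)^{2n}$ otherwise. Put $y=|\lambda|/r$. On the support of $\omega$, where $|\lambda|\ge1$, it follows that

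$$\bar v\le\min(y^2,1),\qquad\Lambda\le n\big(1+\log(r/r_0)\big)(1+\log y)\quad\text{for }y\ge1.$$

Integrate using $\omega(y>x)\le Cr^{-\rho}x^{-\rho}$, $\frac12\le\rho<1$ and Eq. (14). For $T\ge1$ this gives

$$\int\min(y,1)\,d\omega\le CD,\qquad\int_{y>T}\Lambda\,d\omega\le CnT^{-1/4}D. \tag{15}$$

Fix $T=C'n^4$, with $C'\ge e$ large enough that the second bound is at most $D/2$.

**Tilting toward slow modes.** Let $Q=\Lambda-U$ and $\bar Q=\int Q\,d\omega$. By Lemma 2(a) and Eq. (15), $0\le Q\le C\bar v$ and $\bar Q\le CD$. For $0<\eta\le1$ we have $y^{-\eta}\le1+\eta/y$, so

$$\int Qy^{-\eta}d\omega\le\bar Q+C\eta D,\qquad\int\bar v\,y^{-\eta}d\omega\le CD.$$

Since $\Lambda\ge0$ and $\int\Lambda\,d\omega=\bar Q+D$, we also have

$$\int\Lambda y^{-\eta}d\omega\ge T^{-\eta}(\bar Q+D/2)\ge\bar Q+D/2-C\eta D\log T.$$

Combining these estimates,

$$\int(U-c_1\bar v)\,y^{-\eta}d\omega\ge D\big(\tfrac12-C\eta\log T-Cc_1\big).$$

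This is nonnegative for small $c_1$ and $\eta=c_\theta/\log(n+1)$ with $c_\theta$ small. Neither choice depends on $X$. Thus $w\propto|\lambda|^{-\eta}\omega$ is a barrier with $\beta=\rho+\eta$. We take $c_\theta$ small enough that $\beta<1$ for every $n\ge1$.

### D.3 From a barrier to a hard model

Fix a $\beta$-barrier with $\beta<1$. Constants may now depend on it and on $n$. Put $\gamma=(1+\beta)/2$ and $\Psi=U-c_1\bar v$, so that $\Lambda-C\le\Psi\le\Lambda$.

**Truncation.** Push $w$ forward by $\lambda\mapsto\lambda/\kappa$ and call the result $w_\kappa$. Since $\mathcal X_n$ is invariant under scaling, $\int\Psi\,dw_\kappa\ge0$.

Let $\lambda_*=\frac12\cos\theta$, and fix distinct real points $x_1,\dots,x_n\in[\lambda_*/2,\lambda_*]$. Lagrange interpolation at $0,x_1,\dots,x_n$ gives $v(\lambda)\le C(1+|\lambda|)^{2n}\sum_jv(x_j)$. Hence

$$\Psi(\lambda)\le\sum_j\Lambda(x_j)+C\log(2+|\lambda|).$$

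Choose $a=C\kappa^{-\beta}\ge w_\kappa(|\lambda|>\lambda_*)$, and let $w'$ be the restriction of $w_\kappa$ to $|\lambda|\le\lambda_*$. The tail bound in Eq. (12) yields

$$\int\Psi\,dw'+a\sum_j\Psi(x_j)\ge-C\kappa^{-\beta},\qquad\int|\lambda|^\gamma dw'\le C\kappa^{-\beta}. \tag{16}$$

**Discretization.** Since $\Psi\ge\Lambda-C\ge-C$, the first inequality holds for *every* measure of mass at most $1$ once $\sum_jv(x_j)$ exceeds a threshold depending on $\kappa$. The coefficient covariances below that threshold form a compact set, and $\Psi$ is jointly continuous in the covariance and $\lambda$. We may therefore replace $w'$ by a measure of the same mass on finitely many points of its support, preserving Eq. (16) with a larger $C$.

Add atoms of mass $a$ at the $x_j$, and divide by the total mass, which is at least $1$. This produces positive weights $w_i$ summing to $1$ and points $\lambda_i\in\mathcal S_\theta$, with $\operatorname{Re}\lambda_i\ge1/\kappa$ and $|\lambda_i|\le\lambda_*$, such that

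$$\sum_iw_i\Psi(\lambda_i)\ge-C\kappa^{-\beta}\quad(X\in\mathcal X_n),\qquad\sum_iw_i|\lambda_i|^\gamma\le C\kappa^{-\beta}. \tag{17}$$

**The model.** Identify $\mathbb R^d$ with $\bigoplus_i\mathbb C^2$. Let $A$ multiply block $i$ by $\lambda_i$, and set $F(z)=z-Az$. The matrix $A$ is normal, so $W(A)$ is the convex hull of the $\lambda_i$ and their conjugates. Assumption 1 follows. Choose $\xi_0$ with $\|\xi_0^{(i)}\|^2=w_i$, so that $\|\xi_0\|=1$.

Condition on the past and on the covariance chosen at step $k$. By Definition 1, the noise has the law of $X(A)\xi_k+\zeta$, where $X\in\mathcal X_n$ and $\zeta\sim\mathcal N(0,\Sigma_k^{\rm jac})$ are independent. Thus

$$\xi_{k+1}^{(i)}=\big(1-\lambda_i+X(\lambda_i)\big)\xi_k^{(i)}+\zeta^{(i)}.$$

Unitary maps of a single block commute with $A$ and act transitively on its spheres. Hence $\zeta^{(i)}$ is spherically symmetric in $\mathbb R^4$.

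Take $p=\min(\frac18,\frac{c_1}{4C_0})$. The function $\|x\|^{-p}$ is superharmonic on $\mathbb R^4$, so averaging over $\zeta^{(i)}$ cannot increase it. Lemma 2(c) then bounds the conditional expectation:

$$\mathbb E\|\xi_{k+1}^{(i)}\|^{-p}\le\|\xi_k^{(i)}\|^{-p}\exp\big(-p\Psi(\lambda_i)+C|\lambda_i|^\gamma\big).$$

Define $M_k=\prod_i\big(\|\xi_k^{(i)}\|^2/w_i\big)^{-pw_i/2}$. Hölder's inequality with exponents $1/w_i$, together with Eq. (17), shows that $e^{-Ck/\kappa^\beta}M_k$ is a nonnegative supermartingale starting at $1$. The weighted arithmetic–geometric mean inequality gives $M_k\ge\|\xi_k\|^{-p}$. Ville's inequality now proves Eq. (6) for the first two classes.

For the third class, use a single block with $\lambda_1=1/\kappa$. Here $X=0$, so $(1-1/\kappa)^k\|\xi_k\|^{-1}$ is a supermartingale. Ville's inequality gives Eq. (6) with $p=\beta=1$ and $C=2$. □
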